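# On the Smallest Maximal Anticodes under the Fixed-Length Levenshtein Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anticode of diameter $D$ in the Fixed Length Levenshtein (FLL) metric is a set of words of length $n$, any two of which have a common subsequence of length $n-D$. It is maximal if no word can be added to it. Bar-Lev, Etzion, and Yaakobi showed that the smallest maximal binary anticode of diameter one has four codewords. We ask how this minimum grows with the diameter, and prove that for long words it does not grow at all. There is an absolute constant $C$ such that, over every alphabet, the minimum is exactly four for all sufficiently large $D$ and all $n\ge CD^2$. For every $D\ge1$ and $n\ge CD^2$, it is bounded by an absolute constant, and by nine if $3$ divides $D$.

## 1 Introduction

Insertions and deletions are among the typical errors in DNA storage, and this has renewed the interest in the metrics that describe them. For words of one length, the natural choice is the *Fixed Length Levenshtein* (FLL) distance, the least $t$ such that $t$ deletions and $t$ insertions turn one word into the other. An anticode of diameter $D$ is then a set of words that are pairwise confusable under $D$ deletions.

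Bar-Lev, Etzion, and Yaakobi [1] studied both extremes for maximal anticodes of diameter one. They proved that for $n>2$ the largest binary one has $n+1$ codewords and the smallest has four. The first result now has a counterpart for every diameter. Cullina, Kulkarni, and Kiyavash [4] constructed anticodes with $\Theta(n^D)$ codewords, and Yu, Ge, and Schwartz [6] proved that for a fixed alphabet, fixed $D$, and large $n$, the maximum is attained by an insertion-deletion ball. To our knowledge, the smallest maximal anticodes have not been studied for any $D>1$.

The Hamming metric suggests that their size should grow with $D$. There, Briggs, Feng, and Wells [2] constructed maximal anticodes with $2D$ codewords from Hadamard matrices, and Bukh and Saatashvili [3] gave, for long words, a lower bound that tends to infinity with $D$. The FLL metric behaves differently. Let $\mu_q(n,D)$ be the minimum size of a maximal anticode of diameter $D$ in $\mathbb Z_q^n$. We prove that there are absolute constants $C$ and $D_0$ such that

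$$\mu_q(n,D)=4\qquad\text{for all } q\ge2,\ D\ge D_0,\ n\ge CD^2 .$$

The difference comes from the fact that alignments of several words need not be consistent. Following a symbol from one word to a second, to a third, and back to the first may lead to a different symbol. We construct four words in which this happens around every triangle and every quadrilateral, so strongly that any mixture of the four words is too far from one of them.

Section 2 contains the definitions and the known facts that we use. Section 3 proves the lower bound. The four words are constructed in Section 4. Their maximality is proved in Section 5, and the main result is Corollary 1. Section 6 gives a simpler construction that covers all diameters, with a larger constant in place of four.

## 2 Definitions and Previous Results

Let $\mathbb Z_q^*$ be the set of finite words over $\mathbb Z_q$, and let $\mathsf{LCS}(x,y)$ be the length of a longest common subsequence of $x$ and $y$. An *alignment* of $x$ and $y$ is an order-preserving matching between equal symbols of the two words. The *Levenshtein distance*

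$$d_L(x,y)=|x|+|y|-2\,\mathsf{LCS}(x,y)$$

is the least number of unmatched symbols in an alignment. If $|x|=|y|$, the FLL distance is $d_\ell(x,y)=d_L(x,y)/2$.

For symbols $\alpha,\beta$, the standard recursion reads

$$\mathsf{LCS}(\alpha x,\beta y)=\begin{cases}1+\mathsf{LCS}(x,y)&\alpha=\beta,\\ \max\{\mathsf{LCS}(x,\beta y),\mathsf{LCS}(\alpha x,y)\}&\alpha\ne\beta.\end{cases}\tag{1}$$

In both cases the value is at most $1+\mathsf{LCS}(x,y)$. The same holds for last symbols. A word of length $n-1$ has exactly $n(q-1)+1$ supersequences of length $n$ [5].

**Definition 1.** A set $\mathcal A\subseteq\mathbb Z_q^n$ is an *anticode of diameter $D$* if all FLL distances in $\mathcal A$ are at most $D$. It is *maximal* if it is not properly contained in another such set.

In our notation, [1] proves that $\mu_2(n,1)=4$ for $n>2$. The extremal example there is

$$\mathcal B=\{010,011,101,110\},$$

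with a common prefix of zeros.

## 3 The Lower Bound

**Theorem 1.** If $q\ge2$, $n\ge3$, and $D\ge2$, then $\mu_q(n,D)\ge4$.

*Proof.* Let $\mathcal A$ be a nonempty anticode with at most three codewords.

Suppose that some $a\in\mathcal A$ is at distance exactly $D$ from at most one codeword $c$. Delete a symbol of $a$ outside a longest common subsequence of $a$ and $c$, or any symbol if there is no such $c$. The result has at least four supersequences of length $n$. Each is within distance $D$ of $c$ and within distance one of $a$, hence within distance $D$ of all codewords. So $\mathcal A$ is not maximal.

Otherwise $\mathcal A=\{a,b,c\}$ and all three distances equal $D$. By (1) we may ignore the longest common prefix and write $a=\alpha a'$, $b=\beta b'$, $c=\gamma c'$, where $\alpha,\beta,\gamma$ are not all equal. After renaming the words, either $\beta=\gamma\neq\alpha$, or the three symbols are distinct and $\mathsf{LCS}(a,b)=\mathsf{LCS}(a',b)$. In both cases $y=\gamma a'$ satisfies

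$$\mathsf{LCS}(y,b)\ge\mathsf{LCS}(a,b),\qquad \mathsf{LCS}(y,c)\ge\mathsf{LCS}(a,c).$$

Since $d_\ell(y,a)=1<D$, the word $y$ is new and can be added to $\mathcal A$. ∎

## 4 An Anticode with Four Codewords

In Sections 4 and 5, $D$ is sufficiently large. Asymptotic notation refers to $D\to\infty$ and is uniform in everything else. The *position* of a one in a word is the number of zeros that precede it. A binary word is determined by its number of zeros and the positions of its ones.

### 4.1 Patterns

The ones of our words will be vertices of a covering graph $\Gamma$ of $K_4$. Its vertices are the pairs $(u,z)$ with $u\in\mathbb Z_4$, $z=(z_1,z_2)\in\mathbb Z^2$, and $z_1+z_2\equiv u\pmod2$. We call $u$ the *type* of the vertex. Let $\varepsilon_0=\varepsilon_1=(1,0)$ and $\varepsilon_2=\varepsilon_3=(0,1)$. The edges are

$$(u,z)\sim(u+1,z+\varepsilon_u),\qquad (u,z)\sim(u+2,z).$$

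Every vertex has exactly one neighbor of each other type. A pair of types $(u,u+1)$ is a *side*, and is always ordered in this way. A pair $(u,u+2)$ is a *diagonal*.

The *level* of $(u,z)$ is $z_1+z_2$. Its *height* is the integer $(z_2-z_1+\gamma_u)/2$, where $(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(0,1,2,1)$. Thus:

- an edge from type $u$ to type $u+1$ raises the level by one and preserves the height;
- an edge from type $0$ to type $2$ preserves the level and raises the height by one;
- an edge between types $1$ and $3$ preserves both.

**Definition 2.** An edge is *cut* by a set of vertices if exactly one of its ends is in the set. A finite set is a *pattern* if its cut edges form a matching, that is, no vertex of the graph lies on two of them. The number of cut edges between types $u$ and $v$ is denoted by $\partial_{uv}$.

For integers $k,l\ge1$ we use three kinds of sets.

- The *box* $B_k$ consists of all vertices with $0\le z_1,z_2<2k$.
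- The *strip* $P_k$ consists of all vertices of height $0$ and levels $1,\dots,2k+1$.
- The *grid* $G_{k,l}$ consists of the vertices with $z\in[0,2k]\times[0,2l]$ for which $z \bmod 2$ is $(0,0)$ for types $0$ and $2$, $(1,0)$ for type $1$, and $(0,1)$ for type $3$. The two vertices $(0,(2k,0))$ and $(2,(0,2l))$ are omitted.

**Lemma 1.** These sets are patterns, with the following parameters.

| | $B_k$ | $P_k$ | $G_{k,l}$ |
|---|---|---|---|
| vertices of type $0$, and of type $2$ | $2k^2$ | $k$ | $kl+k+l$ |
| vertices of type $1$ | $2k^2$ | $k+1$ | $kl+k$ |
| vertices of type $3$ | $2k^2$ | $k+1$ | $kl+l$ |
| $\partial_{01}=\partial_{12}$ | $2k$ | $1$ | $l$ |
| $\partial_{23}=\partial_{30}$ | $2k$ | $1$ | $k$ |
| $\partial_{02}$ | $0$ | $2k$ | $2$ |
| $\partial_{13}$ | $0$ | $0$ | $2kl+k+l$ |

*Proof.* The two side edges at a vertex point right and down for type $0$, left and right for type $1$, left and up for type $2$, and down and up for type $3$. Hence a vertex outside a rectangle has at most one neighbor inside it. A vertex inside our rectangles has two neighbors outside only if it has type $0$ and lies in the lower right corner, or has type $2$ and lies in the upper left corner.

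In $B_k$ these two corners have odd level, so no such vertex exists. In $G_{k,l}$ they are the omitted vertices, and only their diagonal edges are cut. The other cut edges of the grid are the side edges that leave the rectangle from its vertices of types $0$ and $2$, and the diagonal edges at all its vertices of types $1$ and $3$. These edges are pairwise disjoint.

In $P_k$ the cut edges are the diagonal edges at its vertices of types $0$ and $2$, and one side edge at each of its four vertices of levels $1$ and $2k+1$. These too are pairwise disjoint. Counting the listed edges gives the table. ∎

An *end strip* is a strip considered in a modified graph, in which the edges between types $0$ and $2$ join vertices of equal level and equal height. It is a pattern in that graph, with the parameters of $P_k$ except that $\partial_{02}=0$. Edges at an end strip always refer to the modified graph.

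### 4.2 The Four Words

Let $m=\lfloor D^{1/10}\rfloor$, $g=m^3$, and $k=\lfloor3m^2/5\rfloor$. A *block* is the following list of patterns: one $B_k$, one $G_{m,m}$, one $P_m$, and $m-1$ copies of $P_{m+1}$. By Lemma 1, a block has equally many vertices of each type, $O(m^4)$ in all. It satisfies

$$\partial_{u,u+1}=2k+2m\ \text{ for every }u,\qquad\partial_{02}=\partial_{13}=2m(m+1).\tag{2}$$

Every even integer that is at least $14$ has the form $4\alpha+14\beta$ with $\alpha\ge0$ and $\beta\in\{0,1\}$. Hence we can write

$$2D=2m(m+1)M+4g(g+1)+4\alpha+14\beta,$$

where $\alpha=O(m^2)$ and $M=(1+o(1))D/m^2$. The *filler* consists of $\alpha$ copies of $G_{1,1}$, $\beta$ copies of each of $G_{1,2}$ and $G_{2,1}$, and $2g+\alpha+3\beta-2$ copies of $P_1$. It has $O(m^3)$ vertices.

Consider the list

$$P_{9D},\quad G_{g,g},\quad\text{filler},\quad\text{block }1,\ \dots,\ \text{block }M,\quad G_{g,g},\quad P_{9D}.$$

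The two copies of $P_{9D}$ are end strips, and the two copies of $G_{g,g}$ are called *guards*. Translation by $(1,1)$ preserves edges and heights. Using such translations, place the patterns in the listed order, starting at level $1$, with a gap of $20$ or $21$ levels between consecutive patterns.

From now on $\partial_{uv}$ denotes the total over the list. By Lemma 1, each type has the same number $K$ of vertices, and the four numbers $\partial_{u,u+1}$ are equal. Their common value is even, since it is $2K$ minus twice the number of edges between the two types inside the patterns. It equals $(2k+2m)M+O(m^3)=(6/5+o(1))D$. Adding up the diagonal entries as well, we obtain

$$\partial_{u,u+1}=2D-2s,\qquad\partial_{02}=2D-2h,\qquad\partial_{13}=2D,\tag{3}$$

with integers $s=(2/5+o(1))D$ and $h=2g^2+2\beta$.

Assign to each vertex in the list the position

$$s\cdot\text{level}+h\cdot\text{height}.$$

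All heights are $O(m^3)$, so the second term is $O(m^9)=o(s)$. In particular, distinct vertices of the same type have distinct positions. The list occupies $O(D)$ levels, and $K=O(Dm^2)$. Therefore, if $n\ge CD^2$ for a suitable absolute constant $C$, all positions lie between $0$ and $N=n-K$.

For $u\in\mathbb Z_4$, let $x_u$ be the binary word with $N$ zeros and with ones at the positions of the vertices of type $u$. We identify these ones with the vertices.

**Lemma 2.** The set $\{x_0,x_1,x_2,x_3\}$ is an anticode of diameter $D$.

*Proof.* To pass from $x_u$ to $x_v$, first delete the ones of $x_u$ whose edge to type $v$ is cut. Then move each remaining one to the position of its neighbor of type $v$. Finally, insert the missing ones of $x_v$. The first and last steps take $\partial_{uv}$ operations together.

For a side, the middle step consists of inserting $s$ zeros at the beginning and deleting $s$ zeros at the end. For $(0,2)$, it consists of inserting $h$ zeros in the gap after the first end strip and deleting $h$ zeros in the gap before the last. For $(1,3)$, nothing has to be done. By (3), the total is $2D$ in each case. ∎

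Let $u,w,v$ be distinct types. A one of $x_u$ and a one of $x_v$ form a *$w$-pair* if they have a common neighbor of type $w$.

**Lemma 3.** The common neighbor of a $w$-pair is a one of $x_w$. The number of ones of $x_u$ and $x_v$ that belong to no $w$-pair is $\partial_{uw}+\partial_{wv}$. The corresponding count holds in each pattern separately.

*Proof.* A vertex of type $w$ lies on at most one cut edge. So if its neighbors of types $u$ and $v$ are both in the pattern, it is in the pattern too. Moreover, exactly one of these two neighbors is in the pattern if and only if one of the two edges is cut. ∎

## 5 The Maximality of the Anticode

This section is devoted to the following theorem.

**Theorem 2.** Let $D$ be sufficiently large, $n\ge CD^2$, and $q\ge2$. If $y\in\mathbb Z_q^*$ satisfies $d_L(y,x_u)\le2D$ for every $u\in\mathbb Z_4$, then $y\in\{x_0,x_1,x_2,x_3\}$.

Fix such a word $y$ and an optimal alignment of $y$ with each $x_u$. Composing two of them aligns $x_u$ with $x_v$ at a cost of at most $4D$. We will find a type $a$ for which the three composed alignments that avoid $x_a$ match exactly the $a$-pairs. This will force $y=x_a$.

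### 5.1 Links

Let $Z_u$ and $Y_u$ be the numbers of unmatched zeros and of unmatched nonzero symbols in the alignment of $y$ with $x_u$. Then $Z_u+Y_u\le2D$.

For $0\le t\le|y|$, let $\sigma_u(t)$ be the number of zeros in the shortest prefix of $x_u$ that contains all partners of $y_1,\dots,y_t$, minus the number of zeros in $y_1\cdots y_t$. For $T=|y|+1$, let $\sigma_u(T)$ be $N$ minus the number of zeros in $y$. Only unmatched zeros change $\sigma_u$, so its total variation is at most $Z_u$. In particular, $|\sigma_u|\le2D$. If $y_t$ is a matched one, then $\sigma_u(t)$ is the position of its partner minus its own position.

Put $\sigma_{uv}=\sigma_v-\sigma_u$. This function vanishes at $0$ and at $T$. Let $V_{uv}$ be its total variation.

If $y_t=1$ is matched in both $x_u$ and $x_v$, its two partners form a *link* of $(u,v)$. Their positions differ by $\sigma_{uv}(t)$, which is at most $4D$ in absolute value. The gaps between patterns have length at least $20s-o(s)>4D$, so both ends of a link lie in the same pattern. The *displacement*, *level*, and *height* of a link are the coordinates $z$, the level, and the height of its end in $x_v$, minus those of its end in $x_u$. For given $u,v$, the displacement and the pair (level, height) determine each other. A link of level $\lambda$ and height $i$ satisfies

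$$\sigma_{uv}(t)=\lambda s+ih=(\lambda+o(1))s.\tag{4}$$

Let $U_{uv}$ be the number of ones of $x_u$ and $x_v$ that belong to no link of $(u,v)$. Then $Y_u+Y_v$ equals $U_{uv}$ plus twice the number of nonzero symbols of $y$ that are matched in neither word. Consequently,

$$V_{uv}+U_{uv}\le(Z_u+Z_v)+(Y_u+Y_v)\le4D.\tag{5}$$

Each end strip contains $9D$ ones of $x_0$, while the four alignments have at most $8D$ unmatched symbols in total. So we can fix $t_1<t_2$ such that $y_{t_1}$ and $y_{t_2}$ are ones matched in all four words, in the first and the last end strip, respectively.

### 5.2 The Cost of a Block

A displacement of $(u,v)$ is *direct* if it is that of an edge of $\Gamma$. It is *indirect via $w$* if it is that of a path of $\Gamma$ with types $u,w,v$.

For a side, all levels are odd. The direct displacement has level $1$, and the two indirect ones are the distinct vectors $(-1,0)$ and $(0,-1)$, of level $-1$. For a diagonal, the direct displacement has level $0$, and the indirect ones have levels $2$ and $-2$.

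Define the *rate* of a displacement by the following table, and let $\kappa=s/M=(2/5+o(1))m^2$.

| | direct | indirect | any other |
|---|---|---|---|
| side | $3$ | $8$ | $9$ if the level is at most $-3$, and $13$ otherwise |
| diagonal | $5$ | $6$ | $11$ |

**Lemma 4.** Suppose that all links of $(u,v)$ in a block have the same displacement $\delta$, of rate $f$. Then at least $(f-o(1))\kappa$ ones of $x_u$ and $x_v$ in this block are unlinked.

*Proof.* Let $\|\delta\|=|\delta_1|+|\delta_2|$. The box and its translate by $\delta$ meet in a rectangle with $(2k-|\delta_1|)_+(2k-|\delta_2|)_+$ lattice points. At most half of them, rounded up, have a given parity. Hence the number of unlinked ones in the box is at least

$$4k^2-(2k-|\delta_1|)_+(2k-|\delta_2|)_+-1\ \ge\ 2k\min\{\|\delta\|,5\}-7=\big(3\min\{\|\delta\|,5\}-o(1)\big)\kappa .$$

The grid has no links unless $\delta \bmod 2$ is the difference of the residues prescribed for the two types. The strips have no links unless the height is $0$. Each of these two conditions that fails gives at least $2m^2=(5-o(1))\kappa$ further unlinked ones.

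For the sides $(0,1)$ and $(1,2)$, the conditions are $\delta\equiv(1,0)$ and $\delta_1-\delta_2=1$. The vectors $(1,0)$, $(-1,0)$, $(0,-1)$, $(0,1)$ give the coefficients $3,8,8,13$. Among the vectors of norm $3$, only $(-1,-2)$ satisfies both conditions. It gives $9$, and the others give at least $14$. Larger norms give at least $15$. For the other two sides, exchange the coordinates.

For $(0,2)$, the conditions are $\delta\equiv(0,0)$ and $\delta_1-\delta_2=2$. For $(1,3)$, they are $\delta\equiv(1,1)$ and $\delta_1=\delta_2$. In both cases $\delta=0$ fails one condition and gives $5$. The vectors of norm $2$ that satisfy both conditions are $(2,0),(0,-2)$ in the first case and $\pm(1,1)$ in the second. These are the indirect displacements, and they give $6$. The other vectors of norm $2$ give at least $11$, and larger norms give at least $12$. ∎

The next lemma is an exact statement, with no error terms.

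**Lemma 5.** Suppose that all links of $(u,v)$ have the same level $\lambda$, where $\lambda=-1$ for a side and $\lambda=\pm2$ for a diagonal. Then:

1. equality holds throughout (5);
2. for some $w$, the links of $(u,v)$ are exactly the $w$-pairs;
3. the variation of $\sigma_{uv}$ on each of $[0,t_1]$ and $[t_2,T]$ is $|\lambda|s$, and for a diagonal $\sigma_{uv}$ is constant on $[t_1,t_2]$.

*Proof.* There is a unique type $w_0$ such that the path $u,w_0,v$ has level $\lambda$ and uses no edge between types $0$ and $2$. The $w_0$-pairs are exactly the pairs of ones with level difference $\lambda$ and equal heights. By Lemma 3 and (3), they leave $4D-2|\lambda|s$ ones unpaired.

Define the *excess* of a pattern or a block as its number of links minus its number of $w_0$-pairs. Let $E$ be the total excess, so that $U_{uv}=4D-2|\lambda|s-2E$.

Read the heights of the links from left to right. They are $0$ in both end strips, so their total variation is an even number $2r$. By (4), the variations of $\sigma_{uv}$ on $[0,t_1]$, $[t_1,t_2]$, and $[t_2,T]$ are at least $|\lambda|s$, $2rh$, and $|\lambda|s$, respectively. Now (5) gives

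$$E\ge rh.$$

If $r=0$, every link is a $w_0$-pair, so $E\le0$. Then all these inequalities are equalities, and the lemma follows.

Assume that $r\ge1$. We bound the excess of each part of the list.

- An end strip has excess at most $0$, and the filler has excess $O(m^3)=o(h)$.
- At most $2r$ blocks contain links of different heights. Their total excess is at most $O(rm^4)=o(rh)$.
- Suppose that the links of a block have a common displacement. If it is indirect, the excess is at most $0$. For a side this uses (2) and Lemma 3, by which both choices of $w$ give equally many $w$-pairs in a block. If it is not indirect, Lemma 4 shows that the excess is at most $-2\kappa$. Indeed, the $w_0$-pairs leave $(8+o(1))\kappa$ ones unpaired for a side and $(6+o(1))\kappa$ for a diagonal, against rates $13$ and $11$.
- A guard has excess at most $g(g+1)=(1/2+o(1))h$ for a side. For a diagonal it has excess at most $g$, by Lemma 3.

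Thus $E\ge rh$ forces that $(u,v)$ is a side, that $r=1$, and that both guards have positive excess. The links of nonzero height then form one consecutive stretch, of a common height $\pm1$, which meets both guards. Their displacement must be indirect, since otherwise $E\le-2\kappa M+O(h)<0$. So it is indirect via the remaining type $w_1$.

A grid contains no edge between types $1$ and $3$. By Lemma 3 the guards therefore contain no $w_0$-pair, and hence no link of height $0$. In the end strips, $w_0$-pairs and $w_1$-pairs coincide. It follows that every link is a $w_1$-pair, and so

$$U_{uv}\ge(2D-2s)+(2D-2h),\qquad V_{uv}\ge2s+2h.$$

By (5), both are equalities, and the lemma follows again. ∎

### 5.3 Regular Blocks

The *window* of a block is the interval of those $t$ for which the number of zeros in $y_1\cdots y_t$ is within $2D$ of the range of positions of the block. Different windows are disjoint, and the window contains all partners in $y$ of the ones of the block.

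For each $u$, add the variation of $\sigma_u$ on the window, the number of unmatched ones of $x_u$ in the block, and the number of nonzero symbols in the window that are unmatched in $x_u$. Call the block *regular* if the sum of these quantities over all $u$ is at most $m^3$. At most $8D/m^3=o(M)$ blocks are not regular.

**Lemma 6.** In a regular block, every pair $(u,v)$ has links, and they all have the same displacement $\delta_{uv}$. Moreover, $\delta_{uw}+\delta_{wv}=\delta_{uv}$.

*Proof.* The box has $2k^2>m^3$ ones of each type, so links exist. The function $\sigma_{uv}$ varies by at most $m^3=o(h)$ on the window. By (4), all its links have the same level and the same height.

Choose a link for each of $(u,w)$, $(w,v)$, and $(v,u)$. Since $\sigma_{uw}+\sigma_{wv}+\sigma_{vu}=0$, the three values in (4) add up to at most $3m^3$ in absolute value. Hence the levels add up to zero, and then so do the heights. Therefore the displacements add up to zero. ∎

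From now on, "block" means "regular block". In each block, every pair $e$ of types has a displacement, a level, and a rate $f_e$. Let $\rho$ be the maximum of $f_e+f_{e'}$ over the three partitions of $\mathbb Z_4$ into two pairs $e,e'$. A bar denotes the average over the blocks. Put $\nu_e=V_e/s$, and write $\lesssim$ for an inequality that holds up to an additive $o(1)$.

Since $4D=(10+o(1))s$, Lemma 4 and (5) give

$$\nu_e+\bar f_e\lesssim10.\tag{6}$$

Each block, together with its window, contributes at least $(\rho-o(1))\kappa$ to $\sum_uY_u$. Also, $V_e+V_{e'}\le\sum_uZ_u$ for opposite sides $e,e'$. Hence

$$\nu_e+\nu_{e'}+\bar\rho\lesssim20\qquad\text{for opposite sides }e,e'.\tag{7}$$

Finally, if $e$ has links of levels $\lambda$ and $\lambda'$, possibly equal, then (4) gives

$$\nu_e\gtrsim|\lambda|+|\lambda-\lambda'|+|\lambda'|.\tag{8}$$

In particular, $\nu_e\gtrsim2$ for every side.

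**Definition 3.** A side is *rigid* if it is direct in no block. A block is a *star with center $a$* if the three pairs containing $a$ are direct in it.

By Lemma 6, the other three pairs of a star are indirect via $a$. Thus $\rho=11$ in a star.

**Lemma 7.**

1. Every side has level at least $-1$ in every block.
2. A rigid side $e$ has $\nu_e\lesssim2$ and satisfies the hypothesis of Lemma 5. In particular, it is indirect via the same type in all blocks.
3. In a block that is not a star, $\rho\ge16$.

*Proof.* (1) A level of at most $-3$ gives $\nu_e\gtrsim6$ by (8), and so $\bar f_e\lesssim4$ by (6). Then $e$ is direct in some block, and (8) gives $\nu_e\gtrsim8$. Since $\bar f_e\ge3$, this contradicts (6).

(2) Here $\bar f_e\ge8$ and $\nu_e\gtrsim2$, so (6) gives $\nu_e\lesssim2$ and $\bar f_e\lesssim8$. Hence $e$ is indirect in some block and has a link of level $-1$. By (8), it has no link of another odd level.

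(3) If two opposite sides are both not direct, then $\rho\ge8+8$. Otherwise the two sides at some type $a$ are direct. The levels of the four sides add up to zero, so by part 1 the other two sides have level $-1$. Thus the diagonal at $a$ has level $0$. It is not direct, so its rate is $11$ and $\rho\ge11+5$. ∎

### 5.4 Finding the Center

**Lemma 8.** Some block is a star.

*Proof.* Suppose not. Then $\rho\ge16$ in every block, and (7) gives $\bar\rho\lesssim16$ and $\nu_e\lesssim2$ for every side. By (8), each side has one level, $1$ or $-1$, common to all blocks. So two sides have level $1$, and the other two have level $-1$ and are rigid.

**Case 1:** the rigid sides share a type $b$. Let $a=b+2$, and consider any block. If a side at $a$ is not direct, then $\rho\ge13+8$. Otherwise the diagonal $\{a,b\}$, of level $0$, is not direct. The other diagonal has level $\pm2$, so $\rho\ge11+6$. Thus $\bar\rho\ge17$, a contradiction.

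**Case 2:** the rigid sides $e,e'$ are opposite. Call the other four pairs *cross pairs*. They are two sides of level $1$ and two diagonals of level $0$, so none of them is ever indirect. By (6), each is direct in at least a fraction $1/6-o(1)$ of the blocks. In all but $o(M)$ blocks we have $\rho=16$. In such a block, at least one cross side and at least one diagonal are direct.

Let $e$ be indirect via $w\in e'$, and let $e'$ be indirect via $w'\in e$. By Lemma 6, in each block the two cross pairs at $w$ are either both direct or both not direct, and likewise at $w'$. Hence the three cross pairs that meet $\{w,w'\}$ are direct in the same blocks.

Choose a block with $\rho=16$ in which the fourth cross pair is direct. At least two cross pairs are direct there, and so all four are. But the direct displacements around the cycle formed by the cross pairs add up to $\pm(1,-1)$. This contradicts Lemma 6. ∎

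**Lemma 9.** There is a star with center $a$ such that both sides at $a+2$ are rigid.

*Proof.* Let $a$ be the center of a star, $b=a+2$, and $\{c,d\}=\{a+1,a-1\}$. In this star both sides at $b$ have level $-1$, and the diagonal $\{c,d\}$ has level $\pm2$. By (8), $\nu_{cd}\gtrsim4$, and $\nu_e\gtrsim4$ for every side $e$ at $b$ that is not rigid.

Suppose that $\{b,c\}$ is rigid and $\{b,d\}$ is not. Then $\{b,c\}$ is indirect via $a$ in all blocks, and (6) gives $\bar f_{bd}+\bar f_{cd}\lesssim12$. In a block where $\{b,d\}$ is not direct, $f_{bd}+f_{cd}\ge8+5$. In a block where it is direct, $\{c,d\}$ has level $0$. It cannot be direct, since $\{b,c\}$ would then be indirect via $d$. So $f_{bd}+f_{cd}=3+11$ there. The sum is always at least $13$, a contradiction.

Thus, if the lemma fails, then for every center $a$ neither side at $a+2$ is rigid, and both have $\nu_e\gtrsim4$. We derive a contradiction from this.

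The types $a$ and $a+2$ cannot both be centers. Otherwise the diagonal $(a-1,a+1)$ would have links of levels $2$ and $-2$. It would then have $\nu_e\gtrsim8$ and $\bar f_e\ge5$, contrary to (6). So we may choose a center $a$ such that every center is $a$ or $a+1$.

The side $(a+2,a+3)$ is indirect in every star. By (6) its average rate is at most $6+o(1)$, so it is direct in at least a fraction $2/5-o(1)$ of the blocks. These blocks are not stars, and hence

$$\bar\rho\gtrsim\tfrac35\cdot11+\tfrac25\cdot16=13.$$

By (7), $\nu_e+\nu_{e'}\lesssim7$ for opposite sides $e,e'$.

Take a block in which $(a+2,a+3)$ is direct. The levels of the four sides are odd, are at least $-1$, and add up to zero. So at least two of them equal $-1$, and one of these belongs to a side $e$ at $a$. This side is direct in a star with center $a$, so $\nu_e\gtrsim4$. The opposite side $e'$ contains $a+2$, so $\nu_{e'}\gtrsim4$ as well. This is the desired contradiction. ∎

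### 5.5 Proof of Theorem 2

Take $a$ from Lemma 9, and put $b=a+2$, $c=a+1$, and $d=a-1$. By Lemmas 7 and 5, the links of the sides $(c,b)$ and $(b,d)$ are exactly their $a$-pairs.

We first show that every link of $(c,d)$ has level $-2$. In an end strip, a one of $x_c$ is linked to $x_b$ unless it is on the lowest level, and a one of $x_d$ is linked to $x_b$ unless it is on the highest level. These two levels are too far apart to be joined by a link. So a link of $(c,d)$ in an end strip comes from a one of $y$ that is also matched in $x_b$, and its level is $-1-1=-2$.

Every other link comes from some $t\in[t_1,t_2]$. The functions $\sigma_{cb}$ and $\sigma_{bd}$ equal $-s$ at $t_1$ and $t_2$, and each has total variation at most $2s+o(s)$. Hence both equal $-s+o(s)$ on $[t_1,t_2]$, and by (4) the level is again $-2$.

Lemma 5 now applies to all three pairs in $\{b,c,d\}$, and their links are exactly the $a$-pairs. By equality in (5), every nonzero symbol of $y$ is matched in at least one word of each pair. So it is a one, and it is matched in at least two of $x_b,x_c,x_d$. Its partners have a common neighbor of type $a$, which is a one of $x_a$ by Lemma 3.

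This defines a map from the ones of $y$ to the ones of $x_a$. It is injective, since two ones with the same image would share a partner. It is surjective, since every one of $x_a$ has at least two neighbors in its pattern, and these form an $a$-pair. It remains to show that the map preserves positions and that $y$ has $N$ zeros.

Let $u,v\in\{b,c,d\}$ be distinct. By equality in (5), the variation of $\sigma_{uv}$ is the sum of the variations of $\sigma_u$ and $\sigma_v$. This holds on $[0,T]$, and therefore on every subinterval. On $[0,t_1]$, and also on $[t_2,T]$, the variations of $\sigma_{cb},\sigma_{bd},\sigma_{cd}$ are $s,s,2s$. So $\sigma_b$ is constant on each of these two intervals. On $[t_1,t_2]$ the function $\sigma_{cd}$ is constant, and hence so are $\sigma_c$ and $\sigma_d$. Starting from $\sigma_b(0)=0$, we obtain in turn

$$\sigma_b=0\ \text{ on }[0,t_1],\qquad\sigma_c=s,\ \ \sigma_d=-s\ \text{ on }[t_1,t_2],\qquad\sigma_b=0\ \text{ on }[t_2,T].$$

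A one of $y$ in $[t_1,t_2]$ is matched in $x_c$ or in $x_d$. The position of this partner is that of the image plus $s$ or minus $s$, respectively. A one of $y$ outside $[t_1,t_2]$ has its partners in an end strip, so it is matched in $x_b$. This partner has the same position as the image. In both cases the one of $y$ has the position of its image.

Finally, $\sigma_b(T)=0$ says that $y$ has $N$ zeros. Thus $y=x_a$. ∎

Combining Theorem 1, Lemma 2, and Theorem 2 gives the main result.

**Corollary 1.** There are absolute constants $C$ and $D_0$ such that $\mu_q(n,D)=4$ for all $q\ge2$, $D\ge D_0$, and $n\ge CD^2$.

## 6 Anticodes of Arbitrary Diameter

For the remaining diameters we use a simpler construction. It is an analogue of the Hadamard simplices and their products in [2], with the coordinates replaced by the phases of periodic words.

Let $\mathcal T=\{(i,j,i+j,i-j):i,j\in\mathbb Z_3\}$ be the tetracode. Any two of its nine codewords agree in exactly one coordinate, and every word of $\mathbb Z_3^4$ is within Hamming distance one of a codeword. In this section, $\|\cdot\|$ denotes the distance to $0$ in $\mathbb R/3\mathbb Z$.

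**Lemma 10.** If $\theta\in(\mathbb R/3\mathbb Z)^4$, then $\max_{a\in\mathcal T}\sum_i\|\theta_i-a_i\|\ge3$, with equality only if $\theta\in\mathcal T$.

*Proof.* For $\theta\in\mathcal T$ the maximum is $3$. Let $\theta\notin\mathcal T$, and round it to a nearest point of $\mathbb Z_3^4$. After translating by a codeword, there is an index $i$ such that $\theta_i\ne0$ and $\|\theta_j\|\le1/2$ for all $j\ne i$. Let $\pm a$ be the nonzero codewords with $a_i=0$. For $j\ne i$ we have $\|\theta_j-a_j\|+\|\theta_j+a_j\|=2$. So the average of the sums for $a$ and $-a$ is $3+\|\theta_i\|>3$. ∎

**Theorem 3.** There are absolute constants $C$ and $C_0$ such that $\mu_q(n,D)\le C_0$ for all $q\ge2$, $D\ge1$, and $n\ge CD^2$. If in addition $3$ divides $D$, then $\mu_q(n,D)\le9$.

*Proof.* Write $D=3L+r$ with $0\le r\le2$, and let $S=(0^{4D}1)^{300D}0^{4D}$. For $i\in\mathbb Z_3$, let $w_i$ consist of the $1000D^2$ symbols that follow the first $iL$ symbols of the sequence $(10^{3L-1})^\infty$. Then $d_\ell(w_i,w_j)\le L$. Let $\mathcal F$ consist of the words

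$$w_{a_1}S\,w_{a_2}S\,w_{a_3}S\,w_{a_4}S\;b_1S\cdots b_rS\;0\cdots0$$

of length $n$, where $a\in\mathcal T$ and $b_1,\dots,b_r\in\mathcal B$. The four periodic parts are omitted if $L=0$. Then $\mathcal F$ is an anticode of diameter $D$ with at most $144$ codewords.

Suppose that $d_L(y,x)\le2D$ for all $x\in\mathcal F$, and fix optimal alignments. Any set of more than $288D$ ones of a codeword contains a one whose partner in $y$ is matched in all alignments. The partners of this symbol of $y$ have indices within $4D$ of each other. In a copy of $S$ they must therefore have the same index. Cut $y$ and all codewords after such a one in each copy of $S$. The resulting pieces satisfy

$$d_L(y,x)=\sum_id_L(y^i,x^i).$$

Consider the piece containing $w_{a_i}$. Apply the same argument to the ones that are more than $4D$ away from both ends of $w_{a_i}$. We get a one of $y^i$ that is matched inside the periodic part of every $x^i$. Its index shift $\tau_x$ satisfies $\tau_x\equiv c-a_iL\pmod{3L}$, for a constant $c$. With $e=|x^i|-|y^i|$ and $\theta_i=(c-e/2)/L$, this gives

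$$d_L(y^i,x^i)\ge|\tau_x|+|e-\tau_x|\ge|2\tau_x-e|\ge2L\|\theta_i-a_i\|.$$

By Lemma 10, the four periodic pieces contribute at least $6L$ for some $a\in\mathcal T$.

Next, a piece containing $b_j$ contributes at least $2$ for some $b_j\in\mathcal B$. Otherwise, removing the common prefix and suffix by (1) would give a word within Levenshtein distance one of all four words of $\mathcal B$. It would be a common subsequence of length $2$ or a common supersequence of length $4$. The first would have to be $11$, which is not contained in $010$. The second would have to be $0101$ or $1010$, and these do not contain $110$ and $011$, respectively.

The choices of $a,b_1,\dots,b_r$ are independent, and $6L+2r=2D$. So all these bounds are attained, and the last piece of $y$ equals that of the codewords. If $L>0$, then $\theta\in\mathcal T$ by Lemma 10. For each $i$, choose $a\ne\theta$ with $a_i=\theta_i$. The other three periodic pieces already contribute $6L$, so $y^i=x^i$.

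If $r=0$, this proves that $y\in\mathcal F$, so $\mathcal F$ is a maximal anticode with nine codewords. If $r>0$, each undetermined piece of $y$ has length $O(D^2)$. It is binary, since deleting any other symbol would bring it within distance one of all four choices. Hence every maximal anticode containing $\mathcal F$ has size bounded in terms of $D$ alone. Use this bound for $D<D_0$, and Corollary 1 for $D\ge D_0$. ∎

## 7 Conclusion

The value four, found in [1] for diameter one, is also the minimum size of a maximal FLL anticode for every sufficiently large diameter $D$, over every alphabet, provided that $n\ge CD^2$. By Theorem 2, the four-word anticode remains maximal in the Levenshtein metric when words of all lengths are allowed.

Two questions remain open. The constant $D_0$ from our proof is very large, and for $2\le D<D_0$ we have only the bounds of Theorems 1 and 3. In particular, we do not know whether four codewords suffice for $D=2$. Also, some assumption on the length is necessary, since for $n\le D$ the whole space is the only maximal anticode. We do not know whether a length linear in $D$ is enough.
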